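# Sparsity alone lowers the evaluation complexity of convex constrained monotone equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $F$ be monotone and $L$-Lipschitz on $\mathbb R^n$, with a zero in a closed convex set $\Omega$ within distance $R$ of the starting point. The standard projection scheme finds $x\in\Omega$ with $\|F(x)\|\le\varepsilon$ in $O((LR/\varepsilon)^2)$ evaluations of $F$. Suppose that $L$, $R$ and the sparsity pattern are known, each equation involves at most $s$ variables, and each variable occurs in at most $r$ equations. We prove that $C_{s,r}(LR/\varepsilon)^{2-2/(s+1)}\log^2(nLR/\varepsilon)$ evaluations then suffice. The mapping need not be differentiable or split into monotone pieces, and monotonicity can be weakened to Minty's condition. Under that weaker condition, no randomized method has an exponent below $2-4/(s+1)$. For strongly monotone equations, and for unconstrained monotone equations whose pattern includes the diagonal, the classical exponent $1$ falls to $s/(s+1)$. Only evaluations of $F$ are counted, and they may be made outside $\Omega$.

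**KEYWORDS:** nonlinear monotone equations, derivative-free method, sparse systems, evaluation complexity, lower bound

**MSC2010:** 90C30 65K05 65H10 90C60

## INTRODUCTION

We study the system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is a known closed convex set and $F=(f_1,\dots,f_n)^{\mathrm T}:\mathbb R^n\to\mathbb R^n$ is available only through its values. We assume that

$$\|F(x)-F(y)\|\le L\|x-y\|,\qquad\forall\,x,y\in\mathbb R^n, \tag{2}$$

and that some solution $x^*$ within distance $R$ of the starting point satisfies Minty's condition

$$F(x)^{\mathrm T}(x-x^*)\ge0,\qquad\forall\,x\in\mathbb R^n. \tag{3}$$

If $F$ is monotone, every solution satisfies (3). We ask how many evaluations of $F$ are needed to find an *$\varepsilon$-solution*, that is, a point $x\in\Omega$ with $\|F(x)\|\le\varepsilon$.

Large instances of (1) are often sparse. We call $F$ *$(s,r)$-sparse* if there are known index sets $I_1,\dots,I_n$ such that $f_i$ depends only on the variables in $I_i$, each $I_i$ has at most $s$ elements, and each index lies in at most $r$ of the sets. For example, six of the seven test problems of Shi [1] have a diagonal, tridiagonal or five-diagonal pattern.

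Methods based on derivatives exploit sparsity well. A sparse Jacobian can be estimated from a few evaluations [2] or maintained by sparse quasi-Newton updates [3, 4], and higher-order methods attain fast global rates [5]. These gains depend on the regularity of the Jacobian, which (2) does not provide.

Derivative-free projection methods need no such regularity. They combine the hyperplane step of Solodov and Svaiter [6] with spectral or conjugate gradient directions [1, 7–9], and they do not use the pattern. The usual analysis gives $O((LR/\varepsilon)^2)$ evaluations (see Remark 1). For monotone $F$ and $\Omega=\mathbb R^n$, anchoring gives $O(LR/\varepsilon)$, which is optimal for deterministic methods in high dimension [10, 11]. For $\mu$-strongly monotone $F$, linear dependence on $L/\mu$ is optimal in the same sense [12]. These lower bounds apply to arbitrary methods only after a hidden rotation, which destroys sparsity. They leave open whether a known pattern helps on nonsmooth equations.

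The closest earlier result is due to Dong et al [13]. They minimize a sum of low-dimensional convex functions with a nearly linear number of calls to the individual summands. Each summand must be convex and separately accessible, and the calls are sequential. Here we see only $F$, and we assume nothing about the monotonicity of its parts.

We show that the pattern alone gives a polynomial gain. For fixed $s$ and $r$, a deterministic method finds an $\varepsilon$-solution under (2) and (3) with

$$O\big((LR/\varepsilon)^{2-\frac2{s+1}}\log^2(nLR/\varepsilon)\big)$$

evaluations (Theorem 1). The same method has exponent $s/(s+1)$ on strongly monotone equations, and on unconstrained monotone equations with $i\in I_i$ for all $i$ (Theorem 2). When $n$ is polynomial in $LR/\varepsilon$ or $L/\mu$, these counts are polynomially below the lower bounds for dense problems. Finally, in the class defined by (2) and (3), the gain $2/(s+1)$ is optimal within a factor of two (Theorem 3). Arithmetic work is not counted in any of these results.

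The main idea concerns the function $u\mapsto F(u)^{\mathrm T}(u-x^*)$. It is nonnegative, and its changes on non-interacting groups of variables add up. A bounded number of evaluations therefore gives a cut for every small group of variables. An individual cut may exclude $x^*$, but the total violation is bounded by the quantity that the method is reducing. These local cuts compensate for the errors of a grid model of $F$ and permit long steps.

We borrow several tools: the grouping of variables [2], optimistic steps [14], entropic smoothing [13, 15], and a penalty on the growth of the iterates in the spirit of [16].

Throughout, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes positive constants that depend only on $s$ and $r$.

## ALGORITHM

After a translation and a rescaling, the starting point is $0$ and $L=R=1$. Put

$$X=\{x\in\Omega:\|x\|\le1\},\qquad \Phi(u,p)=F(u)^{\mathrm T}(u-p).$$

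The method generates points $x^k\in X$ and $y^k=x^k-\frac12F(x^k)$ for $k=1,\dots,T$. Its parameters satisfy

$$0<\delta\le1,\qquad \ell\ge\log(3nT/\delta),\qquad \alpha=K\delta\ell\le1, \tag{4}$$

where $K=K(s,r)\ge1$ is fixed in Lemma 5.

**The interaction graph.** Join two indices if both belong to $I_i\cup\{i\}$ for some $i$. Let $B_j(t)$ be the ball of radius $t$ around $j$ in this graph, and let $B_j=B_j(3)$. Then $|B_j|\le d:=(1+(r+1)s)^3$. We write $|x|_j$ for the norm of the restriction of $x$ to $B_j$, so that

$$\sum_j|x|_j^2\le d\|x\|^2. \tag{5}$$

Colour the indices greedily with $d$ colours so that distinct indices at distance at most $3$ have different colours.

If $Y_1,\dots,Y_n\subset\mathbb R$ have at most $q$ elements each, then $\binom dsq^s$ evaluations determine $F$ on all of $\prod_jY_j$. To see this, label the elements of each $Y_j$ by $1,\dots,q$, allowing repetitions. Choose $s$ colours and a label for each, give the other colours label $1$, and evaluate $F$ at the resulting point. The members of each $I_i$ have distinct colours, so every argument of $f_i$ occurs for some choice.

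**The prediction.** Let $\Gamma$ consist of $0$ and the numbers $\pm\delta n^{-1/2}(1+\delta)^t$, $t=0,1,\dots$, up to the first that exceed $4$ in modulus. Then $|\Gamma|\le C\ell/\delta$ and

$$\operatorname{dist}(\xi,\Gamma)\le\delta(|\xi|+n^{-1/2}),\qquad|\xi|\le4. \tag{6}$$

At iteration $k$, the mapping $F$ is known on $\Gamma^n$, at $x^{k-1}$ and at $a=y^{k-1}$. Fix a point $\hat a\in\Gamma^n$ nearest to $a$, and put $\gamma_j=\max_{i\in B_j(1)}|\hat a_i-a_i|$.

For a candidate $x\in X$, we estimate $x-\frac12F(x)$ by the vector $\tilde b$ with

$$\tilde b_i=x_i-\tfrac12\min_{u\in\Gamma^n\cup\{x^{k-1}\}}\big\{f_i(u)+\|(x-u)_{I_i}\|\big\}. \tag{7}$$

A pair $(S,\hat b)$ is *admissible* at $x$ if $\hat b\in\Gamma^n$ is nearest to $\tilde b$ and

$$\{j:|\tilde b_j-a_j|>\gamma_j\}\subseteq S\subseteq\{j:|\tilde b_j-a_j|\ge\gamma_j\}.$$

With $S^+=\bigcup_{j\in S}B_j(1)$, define

$$a^\circ_j=\begin{cases}\hat a_j,&j\in S^+,\\ a_j,&j\notin S^+,\end{cases}\qquad b^\circ_j=\begin{cases}\hat b_j,&j\in S,\\ a^\circ_j,&j\notin S.\end{cases}$$

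The difference $F(b^\circ)-F(a^\circ)$ is already known. Indeed, its $i$th component is zero if $I_i\cap S=\emptyset$. Otherwise $I_i\subseteq S^+$, and both arguments of $f_i$ lie on the grid. The set of predictions at $x$ is

$$\mathcal M_k(x)=\operatorname{conv}\{F(a)+F(b^\circ)-F(a^\circ):(S,\hat b)\text{ is admissible at }x\}.$$

**The local cuts.** Once $x^k$ is chosen, let $\tilde b$ correspond to $x=x^k$. Let $Y^k$ be the product set whose $j$th factor consists of $y^{k-1}_j$, $y^k_j$, $\hat a_j$ and the at most two points of $\Gamma$ nearest to $\tilde b_j$. Define

$$\pi_{k,j}(p)=\max\big\{\Phi(y,p)-\Phi(y+v,p):\ y\in\{y^{k-1},y^k\},\ y+v\in Y^k,\ \operatorname{supp}v\subseteq B_j(1)\big\}. \tag{8}$$

This function is convex and nonnegative. It depends only on the coordinates of $p$ in $B_j$, because

$$\Phi(y,p)-\Phi(y+v,p)=(F(y+v)-F(y))^{\mathrm T}(p-y)-F(y+v)^{\mathrm T}v. \tag{9}$$

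**The smoothing.** For a strongly convex function $U$ on $\mathbb R^{B_j}$ and $\tau>0$, put

$$\Psi(\theta)=\tau\log\int e^{(\theta^{\mathrm T}p-U(p))/\tau}\,dp,\qquad \mathcal S_\tau U(x)=\sup_\theta\{\theta^{\mathrm T}x-\Psi(\theta)\}. \tag{10}$$

Functions on $\mathbb R^{B_j}$ are applied to vectors of $\mathbb R^n$ by restriction. The method maintains scales $M_{k,j}$, local functions $U_{k,j}$ and a global function $h_k$. Together they define

$$Q_k=h_k+\sum_j\mathcal S_{\tau_{k,j}}U_{k,j},\qquad\tau_{k,j}=\delta M_{k,j}^2.$$

**Algorithm 1**

**Step 1:** Determine $F$ on $\Gamma^n$. Put $x^0=0$ and $y^0=-\frac12F(0)$, and evaluate $F(y^0)$. Set $k=1$ and

$$M_{0,j}=n^{-1/2}+|F(0)|_j,\qquad U_{0,j}(p)=\tfrac\alpha2\|p\|^2,\qquad h_0(x)=\tfrac\alpha2\|x\|^2.$$

**Step 2:** Find $x^k\in X$ and $m^k\in\mathcal M_k(x^k)$ such that $x^k$ minimizes $Q_{k-1}(x)+(m^k)^{\mathrm T}x$ over $X$.

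**Step 3:** Compute $y^k=x^k-\frac12F(x^k)$, and determine $F$ on $Y^k$.

**Step 4:** Let $J_k=\{j:|x^k|_j>2M_{k-1,j}\}$. Put $M_{k,j}=|x^k|_j$ for $j\in J_k$, and $M_{k,j}=M_{k-1,j}$ otherwise. Set

$$h_k(x)=h_{k-1}(x)+F(y^k)^{\mathrm T}(x-x^k)+\frac\alpha{2d}\sum_{j\in J_k}M_{k,j}|x|_j .$$

Put $U_{k,j}=U_{k-1,j}+\pi_{k,j}/(4d)$ if $k\ge2$, and $U_{1,j}=U_{0,j}$.

**Step 5:** If $k=T$, stop. Otherwise increase $k$ by one and return to Step 2.

**Remark 1** By (2), $\|F(y^k)-F(x^k)\|\le\frac12\|F(x^k)\|$. Hence

$$F(y^k)^{\mathrm T}(x^k-x^*)\ge\Phi(y^k,x^*)+\tfrac14\|F(x^k)\|^2. \tag{11}$$

Both terms on the right are nonnegative under (3). We measure progress by

$$E_T=\sum_{k=1}^T\Big(\Phi(y^k,x^*)+\tfrac14\|F(x^k)\|^2\Big).$$

For comparison, consider the plain projection scheme $x^1=P_X[0]$, $x^{k+1}=P_X[x^k-\frac19F(y^k)]$. Since $\|F(y^k)\|^2\le\frac94\|F(x^k)\|^2$, inequality (11) gives

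$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\tfrac19F(y^k)^{\mathrm T}(x^k-x^*).$$

Thus $E_T\le9$ for that scheme. We shall prove that $E_T\le C\alpha$ for Algorithm 1.

**Remark 2** Step 2 has a solution and needs no new evaluation. By Lemma 3 below, $Q_{k-1}$ is finite and strongly convex, so the minimizer $x(m)$ of $Q_{k-1}(x)+m^{\mathrm T}x$ over $X$ is continuous in $m$. There are finitely many pairs $(S,\hat b)$, and each is admissible on a closed subset of $X$. Hence $m\mapsto\mathcal M_k(x(m))$ has a closed graph and nonempty convex values in a fixed polytope. Kakutani's theorem [17] gives a fixed point.

Step 3 uses at most $C$ evaluations. The whole algorithm therefore uses at most

$$C\big((\ell/\delta)^s+T\big) \tag{12}$$

evaluations of $F$.

## GLOBAL CONVERGENCE AND COMPLEXITY

**Assumption A** (i) The mapping $F$ is $(s,r)$-sparse and satisfies (2). (ii) Some solution $x^*$ of (1) satisfies (3) and lies within distance $R$ of the starting point. (iii) The sets $I_i$ and $\Omega$ and the numbers $L$ and $R$ are known.

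The five lemmas below use Assumption A, the normalization $L=R=1$, and (4). Until $K$ is fixed, the constants $C$ do not depend on it.

We have $\|F(0)\|\le1$ and $\|y^k\|\le2$. The scales are nondecreasing in $k$, and

$$n^{-1/2}\le M_{k,j}\le2,\qquad |x^k|_j\le2M_{k,j},\qquad\sum_jM_{0,j}^2\le C. \tag{13}$$

The first lemma bounds the total violation of the local cuts at the solution.

**Lemma 1** *For every $k\ge1$,*

$$\sum_j\pi_{k,j}(x^*)\le d\big(\Phi(y^{k-1},x^*)+\Phi(y^k,x^*)\big).$$

*Proof:* Fix $y$ and a colour class $J$. For each $j\in J$, let $v^{(j)}$ be supported in $B_j(1)$. The $i$th term of $\Phi(u,x^*)=\sum_if_i(u)(u_i-x_i^*)$ involves only the coordinates in $I_i\cup\{i\}$. This set meets at most one of the balls $B_j(1)$ with $j\in J$. Therefore, by (3),

$$0\le\Phi\Big(y+\sum_{j\in J}v^{(j)},x^*\Big)=\Phi(y,x^*)-\sum_{j\in J}\big[\Phi(y,x^*)-\Phi(y+v^{(j)},x^*)\big].$$

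Choose each $v^{(j)}$ to maximize its bracket among the vectors allowed in (8). These maxima are nonnegative, since $v=0$ is allowed. Summing over the $d$ colours and the two choices of $y$ proves the claim. □

The next lemma expresses the prediction error through the normals of local cuts that pass close to $x^k$. Put

$$\rho_{k,j}=|x^k-x^{k-1}|_j+|F(x^k)|_j+|F(x^{k-1})|_j.$$

**Lemma 2** *For every $k\ge1$ there are finite sets $\mathcal D_j$ of vectors supported in $B_j$, and vectors $e_j\in4\operatorname{conv}(\mathcal D_j\cup-\mathcal D_j)$, such that*

$$F(y^k)-m^k=\sum_je_j.$$

*Every $g\in\mathcal D_j$ satisfies, for all $p$,*

$$\|g\|\le C\delta M_{k,j},\qquad \pi_{k,j}(p)\ge g^{\mathrm T}(p-x^k)-C\delta M_{k,j}\rho_{k,j}. \tag{14}$$

*Proof:* Write $a=y^{k-1}$ and $b=y^k$, and fix an admissible pair at $x^k$. Fix $j$, and abbreviate $M=M_{k,j}$ and $\Delta=|x^k-x^{k-1}|_j$. We first show that

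$$|a_i^\circ-a_i|+|b_i^\circ-b_i|\le C\min\{\delta M,\Delta\},\qquad i\in B_j(1). \tag{15}$$

Each $f_l$ is $1$-Lipschitz in the variables of $I_l$, and $I_l\subseteq B_j$ when $l\in B_j(2)$. For such $l$, (6), (7) and (13) give

$$|\tilde b_l-b_l|\le\min\{C\delta M,\Delta\},\qquad|\tilde b_l-a_l|\le\tfrac52\Delta,\qquad|a_l|+|\tilde b_l|\le CM. \tag{16}$$

The last bound uses $|f_l(x)|\le|f_l(0)|+\|x_{I_l}\|$. Since $|a_l|,|\tilde b_l|\le4$, (6) then shows that $\gamma_i\le C\delta M$ and $|\hat b_i-\tilde b_i|\le C\delta M$ for $i\in B_j(1)$. For these $i$ we have the following further bounds.

- If $i\in S^+$, some $l\in S$ lies in $B_i(1)$. Then $|\hat a_i-a_i|\le\gamma_l\le|\tilde b_l-a_l|\le\frac52\Delta$. Also $|\hat a_i-a_i|\le\gamma_i$.
- If $i\in S$, then $|\hat b_i-\tilde b_i|\le|\hat a_i-\tilde b_i|\le5\Delta$.
- If $i\notin S$, then $|\tilde b_i-a_i|\le\min\{\gamma_i,\frac52\Delta\}$.

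Together with the first bound in (16), they prove (15).

Let $\mathcal D_j$ consist of the vectors $g=F(y+v)-F(y)$, where $(y,v)$ is allowed in (8) and $\|v\|\le C\min\{\delta M,\Delta\}$. Here $C$ is $\sqrt d$ times the constant in (15). The first bound in (14) follows from (2).

For the second, write $y=x'-\frac12F(x')$ with $x'\in\{x^{k-1},x^k\}$. Then $|x^k-y|_j\le\rho_{k,j}$, and for $i\in B_j(1)$,

$$|f_i(y+v)|\le\tfrac32|F(x')|_j+\|v\|\le C\rho_{k,j}.$$

Substituting these bounds in (9) gives the second inequality in (14).

It remains to decompose the error. For the fixed admissible pair it equals

$$[F(a^\circ)-F(a)]-[F(b^\circ)-F(b)]. \tag{17}$$

Pass from $a$ to $a^\circ$ by changing one coordinate at a time. Changing coordinate $j$ affects only the components $f_i$ with $j\in I_i$, and these depend only on coordinates in $B_j(1)$. The resulting increment of $F$ is therefore $F(a+v)-F(a+v')$, where $v$ and $v'$ are restrictions of $a^\circ-a$ to subsets of $B_j(1)$. By (15), this increment is a difference of two members of $\mathcal D_j$.

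The same argument applies from $b$ to $b^\circ$. Thus (17) is a sum over $j$ of vectors in $4\operatorname{conv}(\mathcal D_j\cup-\mathcal D_j)$. Taking the convex combination that defines $m^k$ completes the proof. □

We use two published facts about log-concave distributions.

- If a probability density is proportional to $e^{-V}$ and $V$ is $\lambda$-strongly convex, then its covariance is at most $\lambda^{-1}I$. This is the Brascamp–Lieb inequality [18] for linear functions; it extends to nonsmooth $V$ by approximation.
- A centred log-concave real random variable $Y$ with standard deviation $\varsigma$ satisfies $\Pr(|Y|>t\varsigma)\le e^{1-t}$ for $t>1$ [19, Lemma 5.17].

**Lemma 3** *Let $U$ be one of the functions $U_{k,j}$, and let $\delta/n\le\tau\le4\delta$.*

*(a) The function $\mathcal S_\tau U$ is convex and differentiable, and $|\mathcal S_\tau U-U|\le C\ell\tau$.*

*(b) Let $\theta=\nabla\mathcal S_\tau U(x)$. The distribution $\nu$ with density proportional to $e^{(\theta^{\mathrm T}p-U(p))/\tau}$ has mean $x$ and covariance at most $(\tau/\alpha)I$.*

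*(c) For all vectors $e,z$ and every finite convex function $\pi\ge0$,*

$$\mathcal S_\tau(U+\pi)(z)+e^{\mathrm T}(z-x)\ge\mathcal S_\tau U(x)+\theta^{\mathrm T}(z-x)-\beta,$$

*where*

$$\beta=\tau\log\mathbb E_\nu\exp\Big(-\frac{e^{\mathrm T}(p-x)+\pi(p)}\tau\Big)\le\frac{\|e\|^2}{2\alpha}.$$

*Proof:* Insert a subgradient of $U$ at $x$ in the supremum in (10). Since $U$ is $\alpha$-strongly convex, the integral is bounded by a Gaussian integral. As $\tau/\alpha\le4$, we obtain $\mathcal S_\tau U(x)\ge U(x)-C\tau$.

For the reverse bound, restrict the integral to the cube of side $\zeta=\tau/(4T)\le1$ centred at $x$. By (9), each $\pi_{k,j}$ is $C$-Lipschitz. Hence the mean of $U$ over this cube is at most $U(x)+C\tau$. Jensen's inequality gives, for every $\theta$,

$$\theta^{\mathrm T}x-\Psi(\theta)\le U(x)+C\tau+d\tau\log(1/\zeta)\le U(x)+C\ell\tau.$$

The gradient of $\Psi$ is the mean of the corresponding distribution, and its Hessian is the covariance divided by $\tau$. Hence $0\prec\nabla^2\Psi\preceq\alpha^{-1}I$ by the Brascamp–Lieb inequality. The conjugate $\mathcal S_\tau U$ of $\Psi$ is finite, so it is differentiable, and $\theta=\nabla\mathcal S_\tau U(x)$ is equivalent to $x=\nabla\Psi(\theta)$. This proves (a) and (b).

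For (c), insert $\theta-e$ in the supremum defining $\mathcal S_\tau(U+\pi)(z)$, and use $\Psi(\theta)=\theta^{\mathrm T}x-\mathcal S_\tau U(x)$. Finally, dropping $\pi$ gives

$$\beta\le\Psi(\theta-e)-\Psi(\theta)+e^{\mathrm T}\nabla\Psi(\theta)\le\frac{\|e\|^2}{2\alpha}.\qquad\square$$

A cut near the mean gives a much better bound on $\beta$.

**Lemma 4** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\nu$ be log-concave with mean $x$, let $\mathcal D$ be finite, and let $e\in4\operatorname{conv}(\mathcal D\cup-\mathcal D)$. Let $0<\omega\le1$, $\tau>0$ and $\sigma\ge0$. Suppose that, for every $g\in\mathcal D$, the standard deviation of $g^{\mathrm T}p$ is at most $c_0\omega\tau$ and*

$$\pi(p)\ge\max\{0,\ g^{\mathrm T}(p-x)-\sigma\},\qquad\forall\,p.$$

*Then*

$$\tau\log\mathbb E_\nu\exp\Big(-\frac{e^{\mathrm T}(p-x)+\omega\pi(p)}\tau\Big)\le\frac{C_0\sigma^2}\tau.$$

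*Proof:* Let $Y$ be centred and log-concave with standard deviation $\varsigma$. The tail bound gives absolute constants $C_1$ and $c\in(0,1)$ such that

$$\log\mathbb E\exp(\lambda Y)\le C_1\lambda^2\varsigma^2\quad(|\lambda|\varsigma\le\tfrac12),\qquad\Pr(Y\ge c\varsigma)\ge c. \tag{18}$$

For the second inequality, note that $\mathbb EY^4=O(\varsigma^4)$. By Hölder's inequality, $\mathbb EY_+=\frac12\mathbb E|Y|$ is then at least a constant times $\varsigma$. Now apply the Paley–Zygmund inequality to $Y_+$.

Let $\varsigma$ now be the largest standard deviation of $g^{\mathrm T}p$ over $g\in\mathcal D$. By the Cauchy–Schwarz inequality, the logarithm in the lemma is at most

$$\tfrac12\log\mathbb E\exp\big(-2e^{\mathrm T}(p-x)/\tau\big)+\tfrac12\log\mathbb E\exp(-2\omega\pi/\tau).$$

If $c_0\le1/16$, the first term is at most $32C_1\varsigma^2/\tau^2$ by (18). The second term is nonpositive. This settles the case $c\varsigma\le2\sigma$.

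Otherwise, (18) shows that $\pi\ge c\varsigma/2$ with probability at least $c$. The second term is then at most $-c^2\omega\varsigma/(4\tau)$. The sum is nonpositive if $c_0\le c^2/(128C_1)$. □

We can now prove the main estimate.

**Lemma 5** *There are constants $K$ and $C_2\ge9$, depending only on $s$ and $r$, such that Algorithm 1 satisfies $E_T\le C_2\alpha$.*

*Proof:* Let $z^k$ minimize $Q_k$ over $X$, and put $V_k=Q_k(z^k)$. We compare a lower bound and an upper bound for $V_T$.

Fix $k$. Let $\lambda_j$ be the affine tangent of $\mathcal S_{\tau_{k-1,j}}U_{k-1,j}$ at $x^k$, and take $e_j$ from Lemma 2. We claim that, for all $z$,

$$\mathcal S_{\tau_{k,j}}U_{k,j}(z)+e_j^{\mathrm T}(z-x^k)\ge\lambda_j(z)-\beta_{k,j}, \tag{19}$$

where

$$\beta_{k,j}=\begin{cases}C\delta\rho_{k,j}^2,&\text{if }k\ge2\text{ and }j\notin J_k,\\ C\delta\ell M_{k,j}^2,&\text{otherwise.}\end{cases}$$

In the first case, $\tau=\tau_{k,j}=\tau_{k-1,j}$. By (14) and Lemma 3(b), the standard deviation of $g^{\mathrm T}p$ for $g\in\mathcal D_j$ is at most

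$$C\delta M_{k,j}\sqrt{\tau/\alpha}\le C\tau/\sqrt K.$$

For large $K$, Lemma 4 applies with $\omega=1/(4d)$ and $\sigma=C\delta M_{k,j}\rho_{k,j}$. Then (19) follows from Lemma 3(c).

In the second case, $U_{k,j}\ge U_{k-1,j}$, so Lemma 3(a) gives

$$\mathcal S_{\tau_{k,j}}U_{k,j}\ge\mathcal S_{\tau_{k-1,j}}U_{k-1,j}-C\ell\tau_{k,j}.$$

Apply Lemma 3(c) with $\pi=0$, and use $\|e_j\|^2/\alpha\le C\delta M_{k,j}^2$. This proves (19).

Replacing differentiable terms by their tangents at $x^k$ does not change the optimality condition in Step 2. Since $h_{k-1}$ is $\alpha$-strongly convex, every $z\in X$ therefore satisfies

$$h_{k-1}(z)+\sum_j\lambda_j(z)+(m^k)^{\mathrm T}(z-x^k)\ge Q_{k-1}(x^k)+\tfrac\alpha2\|z-x^k\|^2. \tag{20}$$

Strong convexity also gives $Q_{k-1}(x^k)\ge V_{k-1}+\frac\alpha2\|x^k-z^{k-1}\|^2$. For $j\in J_k$ we have $M_{k,j}=|x^k|_j$, and hence

$$M_{k,j}|z^k|_j\ge\tfrac12M_{k,j}^2-\tfrac12|z^k-x^k|_j^2.$$

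Take $z=z^k$ in (19) and (20). Using $F(y^k)=m^k+\sum_je_j$, the last two inequalities and (5), we get

$$V_k-V_{k-1}\ge\frac\alpha4\big(\|x^k-z^{k-1}\|^2+\|z^k-x^k\|^2\big)+\frac\alpha{4d}\sum_{j\in J_k}M_{k,j}^2-\sum_j\beta_{k,j}. \tag{21}$$

Put

$$A=\sum_{k=2}^T\|x^k-x^{k-1}\|^2,\qquad W=\sum_{k=1}^T\sum_{j\in J_k}M_{k,j}^2.$$

By (5), $\sum_{k\ge2}\sum_j\rho_{k,j}^2\le C(A+E_T)$. By Lemma 3(a) and (13), $V_0\ge-C\delta\ell$. Summing (21) therefore yields

$$V_T\ge\frac\alpha8A+\frac\alpha{4d}W-C\delta(A+E_T)-C\delta\ell(W+1). \tag{22}$$

On the other hand, $V_T\le Q_T(x^*)$. The terms of $Q_T(x^*)$ are bounded as follows.

- The quadratic terms sum to at most $\alpha(1+d)/2$.
- The linear terms sum to at most $-E_T$, by (11).
- The cut penalties sum to at most $E_T/2$, by Lemma 1. Since $\pi_{1,j}$ is not used, $y^0$ does not appear.
- The smoothing adds at most $C\delta\ell\sum_jM_{T,j}^2\le C\delta\ell(W+1)$.
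- For the growth penalties, let $M_j'=M_{T,j}$ if $j$ belongs to some $J_k$, and $M_j'=0$ otherwise. A scale at least doubles whenever it changes, so these penalties sum to at most
$$\frac\alpha{2d}\sum_j2M_j'|x^*|_j\le\frac\alpha{2d}\sum_j\Big(\tfrac14(M_j')^2+4|x^*|_j^2\Big)\le\frac\alpha{8d}W+2\alpha.$$

Comparing with (22), we obtain

$$\frac12E_T+\frac\alpha8A+\frac\alpha{8d}W\le C\alpha+C\delta E_T+C\delta A+C\delta\ell W.$$

By (4), $\delta\le\delta\ell=\alpha/K\le1/K$. For sufficiently large $K$, the last three terms are absorbed on the left. The lemma follows. □

**Theorem 1** *Under Assumption A, for $0<\varepsilon\le LR/2$, a deterministic method finds an $\varepsilon$-solution of (1) with at most*

$$C\Big(\frac{LR}\varepsilon\Big)^{2-\frac2{s+1}}\log^2\frac{nLR}\varepsilon$$

*evaluations of $F$.*

*Proof:* Normalize so that $L=R=1$. We show that, for $0<\eta\le1/4$,

$$E_T/T\le\eta\quad\text{can be achieved with}\quad C\eta^{-s/(s+1)}\log^2(n/\eta)\quad\text{evaluations.} \tag{23}$$

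Choose

$$\ell=3\log(C_2n/\eta),\qquad\delta=\ell\eta^{1/(s+1)},\qquad\alpha=K\delta\ell,\qquad T=\lceil C_2\alpha/\eta\rceil.$$

Then $T\le C\ell^2\eta^{-s/(s+1)}$ and $(\ell/\delta)^s=\eta^{-s/(s+1)}$.

If $\alpha>1$, then $T\ge9/\eta$, and the plain scheme of Remark 1 gives (23). If $\alpha\le1$, then $\eta\le\delta\le1$ and $3nT/\delta\le6C_2n/\eta^2$, so (4) holds. Lemma 5 and (12) then give (23).

Finally, take $\eta=\varepsilon^2/4$ and return the point $x^k$, $1\le k\le T$, with the smallest residual. □

**Theorem 2** *Let Assumption A hold.*

*(a) Suppose that $F$ is strongly monotone with known modulus $\mu>0$, and put $\kappa=L/\mu$. For $0<\varepsilon\le R/2$, a point $x\in\Omega$ with $\|x-x^*\|\le\varepsilon$ can be found with at most*

$$C\kappa^{s/(s+1)}\log^2(2n\kappa)\log(R/\varepsilon)$$

*evaluations.*

*(b) Suppose that $F$ is monotone, $\Omega=\mathbb R^n$, and $i\in I_i$ for all $i$. For $0<\varepsilon\le LR/2$, an $\varepsilon$-solution can be found with at most*

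$$C(LR/\varepsilon)^{s/(s+1)}\log^3(nLR/\varepsilon)$$

*evaluations.*

*Proof:* (a) After normalization, $\Phi(y,x^*)\ge\|y-x^*\|^2/\kappa$. Apply (23) with $\eta=1/(4\kappa)$. The average of the points $y^k$ lies within distance $1/2$ of $x^*$, and so does its projection onto $\Omega$. Restart from this projection with $R$ halved. After $\lceil\log_2(R/\varepsilon)\rceil$ runs the required accuracy is reached.

(b) Let the starting point be $0$, and put $\mu=\varepsilon/(2R)$. The mapping $F(x)+\mu x$ is $\mu$-strongly monotone and has the same pattern as $F$. By monotonicity, its zero $x_\mu$ satisfies $x_\mu^{\mathrm T}(x_\mu-x^*)\le0$. Hence $\|x_\mu\|\le R$ and $\|F(x_\mu)\|\le\varepsilon/2$. Use (a) to find a point within distance $\varepsilon/(2L)$ of $x_\mu$. □

**Table 1** Exponents in the evaluation bounds, ignoring logarithms. Tridiagonal and five-diagonal systems have $s=3$ and $s=5$.

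| Setting | Parameter | Without sparsity | $(s,r)$-sparse | $s=3$ | $s=5$ |
|---|---|---|---|---|---|
| Theorem 1 | $LR/\varepsilon$ | $2$ | $2s/(s+1)$ | $3/2$ | $5/3$ |
| Theorem 2(a) | $L/\mu$ | $1$ | $s/(s+1)$ | $3/4$ | $5/6$ |
| Theorem 2(b) | $LR/\varepsilon$ | $1$ | $s/(s+1)$ | $3/4$ | $5/6$ |

## A LOWER BOUND

We now show that, under Assumption A, the gain in the exponent cannot be of larger order than $1/s$. The construction hides a chain of addresses, following the usual pattern of oracle lower bounds [20]. Each address is a sum of several shares, so that occasional lucky guesses do not help.

**Problem 1** For $s\ge2$ and a large integer $N$, put

$$m=\lceil3\log_2N\rceil,\qquad D=m(s-1),\qquad q=\lceil(2ND)^{1/(s-1)}\rceil.$$

For $1\le t\le N$, $1\le l\le m$ and $1\le i\le D$, introduce variables $v_{t,l,i}\in\mathbb R$ and $u_{t,l,i}\in\mathbb R^{s-1}$. Thus $n=NmDs$.

Write $v_{t,l}=(v_{t,l,i})_i\in\mathbb R^D$. Define $A_1(v)=0$, and $A_t(v)=\sum_lv_{t-1,l}$ for $t\ge2$. Split $A_t(v)$ into $m$ consecutive pieces $A_{t,l}(v)\in\mathbb R^{s-1}$. The constraint is the subspace

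$$\Omega=\{(u,v):u_{t,l,i}=A_{t,l}(v)\text{ for all }t,l,i\}.$$

Choose the entries of a hidden vector $v^*$ independently and uniformly from $\{4,8,\dots,4q\}$. Let $x^*$ be the corresponding point of $\Omega$, and put

$$w_{t,l,i}=\max\{0,\ 2-\|u_{t,l,i}-A_{t,l}(v^*)\|_\infty\}.$$

The component of $F$ belonging to $v_{t,l,i}$ is the projection of $v_{t,l,i}-v^*_{t,l,i}$ onto $[-w_{t,l,i},w_{t,l,i}]$. The components belonging to $u$ are zero. The starting point is $0$.

The nonzero components are $1$-Lipschitz functions of disjoint sets of $s$ variables. Every term of $F(x)^{\mathrm T}(x-x^*)$ is nonnegative, and $F(x^*)=0$. Thus Assumption A holds with $r=1$, $L=1$ and $R=4qm\sqrt n$.

**Theorem 3** *Let $s\ge2$ and $r\ge1$. There is $c_s>0$ such that, for all sufficiently large $\Lambda=LR/\varepsilon$, the following holds in some dimension $n\le\Lambda^2$. Any randomized method that returns an $\varepsilon$-solution with probability at least $1/2$ on every instance satisfying Assumption A needs, in the worst case, at least*

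$$c_s\Lambda^{2-\frac4{s+1}}/\log^8\Lambda$$

*evaluations of $F$.*

*Proof:* Consider Problem 1 with $\varepsilon=1/m$. Say that a point *opens gate* $(t,l)$ if $w_{t,l,i}>0$ for some $i$. In that case $A_{t,l}(v^*)$ is the unique point of $(4\mathbb Z)^{s-1}$ whose distance from $u_{t,l,i}$ in the maximum norm is less than $2$.

Every $\varepsilon$-solution opens all gates. Indeed, its weights at stage $1$ equal $2$. Suppose that all its weights at stage $t$ are at least $1$. The residual bound then forces $|v_{t,l,i}-v^*_{t,l,i}|\le1/m$ for all $l$ and $i$. Hence $\|A_{t+1}(v)-A_{t+1}(v^*)\|_\infty\le1$, and all weights at stage $t+1$ are at least $1$.

Fix a deterministic method that makes at most $N-2$ evaluations, and count its output as one more query. Let $T_t$ be the first query by which all gates of stage $t$ have been opened. If the method succeeds, then $1\le T_t\le N-1$ for every $t$. Therefore $T_t\le T_{t-1}$ for some $t\ge2$, and some gate $(t-1,l)$ is not opened before query $T_t$.

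Let $F'$ be obtained from $F$ by setting the components belonging to $v_{t-1,l}$ to zero. The method makes the same first $T_t$ queries on $F$ and $F'$. Success thus implies that, for some pair $(t,l)$, the run on $F'$ opens all gates of stage $t$.

We bound the probability of this event for fixed $(t,l)$. Condition on all entries of $v^*$ except $v^*_{t-1,l}$. Then $F'$ depends on the remaining randomness only through $A_t(v^*)$, which is uniform on $q^D$ points.

If all $m$ gates of stage $t$ are opened, record for each the first query that opens it and a corresponding index $i$. There are at most $(ND)^m$ records. A record determines $A_t(v^*)$, because it allows the run to be replayed: the components of a gate vanish before its recorded query, and that query identifies its address. The event therefore has probability at most $(ND)^m/q^D\le2^{-m}$.

The success probability is consequently at most $Nm2^{-m}<1/2$. The same bound holds for a randomized method, by conditioning on its random choices. Hence it holds for that method on some fixed $v^*$.

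In Problem 1 we have $R/\varepsilon\le CN^{1/2+1/(s-1)}\log^4N$ and $n\le CN\log^2N$. Given a large $\Lambda$, take $N=\lfloor c\Lambda^{2-4/(s+1)}/\log^8\Lambda\rfloor$ with $c=c(s)$ small. Then $R/\varepsilon\le\Lambda$ and $n\le\Lambda^2$. Rescaling completes the proof. □

## CONCLUSION

A known pattern with bounded rows and columns reduces the evaluation complexity of Lipschitz monotone equations by a polynomial factor. No regularity of the Jacobian and no monotone decomposition is required. Under Assumption A, with $s\ge2$ and logarithmic factors ignored, the optimal exponent of $LR/\varepsilon$ lies between

$$2-\frac4{s+1}\qquad\text{and}\qquad2-\frac2{s+1}.$$

Its exact value remains open. The mappings in Problem 1 satisfy (3) but are not monotone, so Theorem 3 does not give a lower bound for the monotone subclass. The constants grow rapidly with $s$ and $r$, and we have not bounded the arithmetic cost of Step 2. A practical version of the local cuts is left for future work.
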